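# A Sharp Threshold for Online Residential Demand Response via Variational Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator that pays households to reduce load must learn which of them will comply. The online learning and selection (OLS) algorithm of Chen, Nie and Li does so by Thompson sampling with the sequential Jaakkola–Jordan variational update. Its regret guarantee assumes exact Bayesian inference and does not cover this update. This paper determines when the update supports learning. With $m\ge2$ parameters per customer and compliance probabilities in $[1-\bar p,\bar p]$, the answer changes at
$$\bar p=\frac34+\frac1{4m}.$$
Below this value, a polylogarithmic inflation of the sampling variance gives $\tilde O(\sqrt T)$ regret for all adaptively chosen contexts, while no constant inflation does. Above it, the estimate can diverge on deterministic, bounded, persistently exciting contexts. The Bayesian regret is then linear, even with inflation, and for diffuse priors the failure can have probability arbitrarily close to one. Damping the precision update by a factor $\eta$ moves the threshold to exactly $1-\eta(m-1)/(4m)$, which repairs the algorithm at no extra computational cost.

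## I. Introduction

Incentive-based demand response (DR) lets a power system buy flexibility from households. The budget for each event is limited, and a recruited customer may opt out, depending on weather, prices and fatigue. Chen, Nie and Li [1] modelled the resulting selection problem as a contextual multi-armed bandit (MAB) with one logistic model per customer. Their OLS algorithm combines Thompson sampling (TS) with the closed-form Gaussian update of Jaakkola and Jordan [2]. It stores no past data, needs no projection, and calls the selection optimizer once per event.

Using [3], they obtained an $O(\sqrt T\log T)$ Bayesian regret bound under the assumption that the exact posterior is sampled. The variational update violates this assumption, so the question of whether the implemented algorithm learns was left open. The update is a mean-field approximation [4], and such approximations tend to understate uncertainty. One might therefore expect that widening the sampling distribution is all that is needed.

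Existing results do not settle the question. Reference [5] shows that there are approximate posteriors with small divergence error and linear regret. Reference [6] proves linear regret of Laplace-approximated TS for a non-concave log-likelihood, and finite-horizon stalling for the logistic one. Guarantees are available for Langevin sampling [7] and for a different variational scheme [8]. Among one-pass methods, [9] and [10] achieve $\tilde O(\sqrt T)$ regret with estimators projected onto a known ball, and [11] proves a Bernstein–von Mises theorem for a Hessian-weighted recursion with a batch warm start. None of these covers the recursion in [1].

This paper finds the exact stability threshold of that recursion in every dimension $m\ge2$. Below the threshold, widening the sampling distribution suffices. Above it, the mean itself can diverge, even for a customer whose responses are independent tosses of a fixed coin. We also determine how much damping is necessary and sufficient to prevent this. The upper bound has more logarithmic factors than that of [10]. Its purpose is to hold all the way up to the point where learning fails.

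Several tools are borrowed. The quadratic Lyapunov function and the log-determinant potential are classical [12], [13], and the role of a gain larger than $1/2$ is familiar from recursive identification [14]. Damping acts like the step size of the online Newton step [13]. Variance inflation and the optimism argument come from [15], [16], and a shared random seed appears in [17]. The new ingredients are a sharp gain inequality for the variational weight, a truncated determinant argument, and a self-similar context sequence showing that both are tight.

Section II states the model and Section III the algorithm. Section IV gives the main results, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation

### A. Residential DR Model

We use the load-maximization model of [1], with $N$ customers. At event $t$, customer $i$ offers a load reduction $d_{i,t}\in[0,\bar d]$ for a payment $r_{i,t}$. The aggregator selects a set $\mathcal S_t$ whose total payment is within the budget $\bar r_t$. For each selected customer it observes $z_{i,t}\in\{0,1\}$, which equals one if the customer complies. Given the past and the selection, this has probability $p_{i,t}$. The ideal selection $\mathcal S_t^*$ solves
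$$\max_{\mathcal S\subseteq[N]}\ f_t(\mathcal S):=\sum_{i\in\mathcal S}d_{i,t}p_{i,t}\qquad\text{s.t.}\quad\sum_{i\in\mathcal S}r_{i,t}\le\bar r_t.\tag{1}$$

### B. Contextual MAB Modelling

Let $\phi(a)=1/(1+e^{-a})$. The compliance probabilities are
$$p_{i,t}=\phi(x_{i,t}^\top\theta_i),\qquad x_{i,t}\in\mathcal X:=\{x\in\mathbb R^m:\ x_1=1,\ \|x\|_\infty\le1\}.$$
The contexts $x_{i,t}$ are observed and $\Theta=(\theta_i)_{i\in[N]}$ is unknown. The dimension $m\ge2$ includes the intercept and is written $\hat m$ in [1]. Contexts, loads, payments and budgets may depend arbitrarily on the past. Define
$$\mathrm{Regret}(T,\Theta)=\mathbb E\sum_{t=1}^T\big[f_t(\mathcal S_t^*)-f_t(\mathcal S_t)\big],$$
and let $\mathrm{BayRegret}(T)$ be its average over a distribution of $\Theta$.

**Assumption 1.** For some $\bar p\in(1/2,1)$, we have $1-\bar p\le p_{i,t}\le\bar p$ for all $i,t$.

## III. Algorithm Design

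### A. Variational Inference for the Logistic Model

Fix a customer with belief $\mathcal N(\mu,\Sigma)$, where $\Sigma\succ0$, and put $A=\Sigma^{-1}$ and $y=A\mu$. For a context $x$, write
$$b=x^\top\mu,\qquad s=x^\top\Sigma x,\qquad h=b/s.$$
Let $W(\xi)=\tanh(\xi/2)/(2\xi)$, with $W(0)=1/4$. This is $2|\ell(\xi)|$ in [1].

After observing $z$, start from $\xi=\sqrt{s+b^2}$ and perform the following refinement twice:
$$\tilde s=\frac{s}{1+W(\xi)s},\qquad\tilde b=\tilde s\,(h+z-\tfrac12),\qquad\xi\leftarrow\sqrt{\tilde s+\tilde b^2}.\tag{2}$$
Put $w=W(\xi)$ and $\Delta=z-\frac12-wb$. For a damping factor $\eta\in(0,1]$, the new belief is
$$A'=A+\eta w\,xx^\top,\qquad\mu'=\mu+\Delta\,(A')^{-1}x.\tag{3}$$
For $\eta=1$, this is the three-iteration update of [1, Algorithm 2]. Any other fixed number of refinements changes only the constants below.

### B. Online Learning and Selection Algorithm

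**Algorithm 1.** The inputs are Gaussian priors, $\eta$, and deterministic inflation factors $\gamma_t>0$. At each event $t$:

1. Draw $\zeta_{i,t}\sim\mathcal N(0,1)$ and set $\hat p_{i,t}=\phi(b_{i,t}+\gamma_t\sqrt{s_{i,t}}\,\zeta_{i,t})$.
2. Solve (1) with $\hat p_{i,t}$ in place of $p_{i,t}$.
3. Update each selected customer by (2) and (3).

The vectors $(\zeta_{i,t})_{i\in[N]}$ are drawn afresh at each event. Their entries are either independent or all equal. Accordingly, $\pi_0:=\mathbb P(\min_i\zeta_{i,t}\ge1)$ equals $\Phi(-1)^N$ or $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. All results cover both choices. The OLS algorithm of [1] is the case of independent entries with $\eta=\gamma_t=1$.

### C. Basic Properties of the Update

A *run* is a sequence of consecutive updates with the same context. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants.

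**Lemma 1.**

(a) The function $G=1/(2W)$ is even and 1-Lipschitz, and $\max(2,|v|)\le G(v)\le2+|v|$.

(b) We have $\big|\xi-|b|\big|\le3(s+\sqrt s)$. If $s\le\bar s$ and $\hat w=W(b)$, then, with constants depending only on $\bar s$,
$$|w-\hat w|\lesssim w\hat w\sqrt s,\qquad w\asymp\hat w\asymp\frac1{1+|b|},\qquad\Delta=z-\phi(b)+O(\sqrt s).\tag{4}$$

(c) One step of a run gives
$$\frac1{s'}=\frac1s+\eta w,\qquad b'=b+s'\Delta,\qquad h'=h+z-\tfrac12-(1-\eta)wb.\tag{5}$$
If primes instead denote values at the end of the run, then
$$A'=A+\Big(\frac1{s'}-\frac1s\Big)xx^\top,\qquad y'=y+(h'-h)x,\qquad\mu'=\mu+\frac{b'-b}{s}\Sigma x.\tag{6}$$

(d) Along an infinite run with all responses equal to one, $s_j\to0$, $b_j\to\infty$ and $h_j/j\to\eta/2$. If all responses are zero, the same holds for $s_j$, $-b_j$ and $-h_j$.

## IV. Performance Analysis

### A. Main Results

Define
$$p_c=1-\frac{\eta(m-1)}{4m},\qquad\alpha(p)=\max\Big\{0,\ 1-\frac{4(1-p)}\eta\Big\}.$$
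Then $p<p_c$ is equivalent to $m\alpha(p)<1$. For the original update, $p_c=\frac34+\frac1{4m}$. With the nine features used in the simulations of [1], this is $0.775$.

**Theorem 1 (below the threshold).** Let Assumption 1 hold with $\bar p<p_c$. Fix $\nu>1/(1-m\alpha(\bar p))$ and take $\gamma_t=\log^\nu(3Nt)$. Then, for all $T$,
$$\mathrm{Regret}(T,\Theta)\le C\,\pi_0^{-1}\,\bar d\,N\sqrt T\,\log^{2\nu}(3NT).$$
The constant depends only on $m,\eta,\bar p,\nu$ and upper bounds on the initial values of $\|\Sigma_i\|$ and $(\mu_i-\theta_i)^\top A_i(\mu_i-\theta_i)$.

Call a deterministic sequence $(x_t)$ in $\mathcal X$ *exciting* if it takes finitely many values and
$$\liminf_{t\to\infty}\ t^{-1}\lambda_{\min}\Big(\sum_{l\le t}x_lx_l^\top\Big)>0.$$

**Theorem 2 (above the threshold).** Let $\bar p>p_c$ and $N\ge2$.

(a) For any Gaussian priors, there are a deterministic instance with a common exciting context sequence, a time $T_0$, and a nonempty open set $\mathcal U$ of parameters satisfying Assumption 1, with the following property. For every $\Theta\in\mathcal U$ and every $\gamma_t=O(\sqrt t)$, with positive probability Algorithm 1 selects only the worst customer at every event after $T_0$. Moreover,
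$$\mathrm{Regret}(T,\Theta)=\Omega(T),\qquad\mathrm{BayRegret}(T)=\Omega(T),$$
the latter for every distribution that gives $\mathcal U$ positive mass.

(b) Let $\eta=1$ and $\delta>0$. There are such an instance, a time $T_0$ and a parameter $\Theta$ satisfying Assumption 1 for which the following holds. For every $\gamma_t=O(\sqrt t)$ and all sufficiently large $\sigma$, the algorithm started from $\mathcal N(0,\sigma^2I)$ fails in this way with probability at least $1-\delta$.

Part (a) applies when $\Theta$ is drawn from the algorithm's own prior, or from its restriction to a large box. Hence the exact-inference assumption in [1, Theorem 1] cannot be removed.

Theorems 1 and 2 also give a design rule. With inflation, a damping factor $\eta\in(0,1]$ guarantees $\tilde O(\sqrt T)$ regret if
$$\eta<\frac{4m(1-\bar p)}{m-1},$$
and it permits linear regret if the inequality is strictly reversed. The next result shows that the original update needs growing inflation even below the threshold.

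**Theorem 3 (constant inflation).** Let $\eta=1$ and $\gamma_t\equiv\gamma$. Consider two customers with fixed contexts, compliance probabilities $\frac12<p_2<p_1$, and unit loads, payments and budget. For any Gaussian priors, $\mathrm{Regret}(T,\Theta)=T^{1-o(1)}$.

### B. Proof of Theorem 1

For a given customer $i$, let $V_t$ be the value of $(\mu-\theta_i)^\top A(\mu-\theta_i)$ before event $t$.

**Lemma 2.** Let Assumption 1 hold with $\bar p<p_c$, and let $\nu>1/(1-m\alpha(\bar p))$. Under any selection rule, for $n\ge1$ and $\delta\in(0,1]$,
$$\mathbb P\Big(\max_{t\le n}V_t\le C\log^{2\nu}(3n/\delta)\Big)\ge1-\delta.$$
In addition, on every sample path,
$$\sum_{t\le n:\ i\in\mathcal S_t}\frac{s_{i,t}}{1+\sqrt{V_t}}\le C\log(3n).\tag{7}$$

Let $E_t$ be the event that $V_t\le\gamma_t^2$ for every customer. Apply Lemma 2 with $\delta=1/(Nt^2)$ and an exponent slightly smaller than $\nu$. It gives $\mathbb P(E_t^c)\le t^{-2}$ for all $t$ beyond a constant, so the events $E_t^c$ contribute at most $CN\bar d$ to the regret.

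Condition on the history before sampling, and suppose that $E_t$ holds. Then $|b_{i,t}-x_{i,t}^\top\theta_i|\le\gamma_t\sqrt{s_{i,t}}$. Let $Y$ be the optimal value of the sampled problem, and put
$$Q_t=\frac{\gamma_t\bar d}4\sum_{i\in\mathcal S_t}\sqrt{s_{i,t}}\,(1+|\zeta_{i,t}|).$$
Since $\phi'\le1/4$, we have $Y-f_t(\mathcal S_t)\le Q_t$.

Let $Y'$ be the optimal value under an independent copy $\zeta'$ of the noise. If all entries of $\zeta'$ are at least one, then $Y'\ge f_t(\mathcal S_t^*)$. Therefore
$$\pi_0\,\mathbb E\big(f_t(\mathcal S_t^*)-Y\big)_+\le\mathbb E(Y'-Y)_+\le\mathbb EQ_t.$$
For the last inequality, evaluate both sampled objectives at the set attaining $Y'$ and use $\mathbb E|\zeta_{i,t}|\le1$. The conditional regret is thus at most $2\pi_0^{-1}\mathbb EQ_t$.

By Cauchy–Schwarz, (7) and $\mathbb E(1+|\zeta_{i,t}|)^2\le4$,
$$\mathbb E\sum_{t\le T}\mathbf 1_{E_t}Q_t\le\frac{\gamma_T\bar d}4\sqrt{CN\gamma_T\log(3T)}\,\sqrt{4NT}.$$
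Since $\log(3T)\le\gamma_T$, the theorem follows. $\square$

### C. Proof of Theorem 2

The idea is as follows. An overestimated logit relaxes slowly toward the truth. If a feature shifts slightly during this relaxation, the update attributes the change to that feature and infers a steep slope. Extrapolating along this slope produces a larger overestimate, and the process repeats through all $m$ directions.

Let $\theta^p=(\phi^{-1}(p),0,\dots,0)$. This customer complies with probability $p$ in every context.

**Lemma 3.** Let $p_c<p<1$ and $0<\chi<\frac{m\alpha(p)-1}{m\alpha(p)+1}$. For a customer who is updated at every event, define
$$\mathcal D_H=\big\{b_t\ge H(t/T_0)^\chi\ \text{ and }\ h_t\ge t/T_0\ \text{ for all }t>T_0\big\}.$$

(a) For every Gaussian prior and $H>0$, there are an exciting sequence and a time $T_0$ such that $\mathbb P(\mathcal D_H)>0$ for all $\theta$ near $\theta^p$.

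(b) Let $\eta=1$, $\theta=\theta^p$ and $\delta>0$. There are an exciting sequence and a time $T_0$ such that, for every $H$, the prior $\mathcal N(0,\sigma^2I)$ gives $\mathbb P(\mathcal D_H)\ge1-\delta$ for all large $\sigma$.

Choose $p_c<p<p'<\bar p$ and $d\in(p/p',1)$. Customer 1 has load one and parameter near $\theta^p$. Every other customer has load $d$ and parameter near $\theta^{p'}$. All payments are one. The budget is $N$ up to time $T_0$ and one afterwards. For small neighbourhoods, Assumption 1 holds, and each selection of customer 1 after $T_0$ costs at least $(dp'-p)/2$.

Use the contexts of Lemma 3 with $H\ge2\phi^{-1}(d)>0$. Draw the responses of customer 1 in advance, and condition on a realization in $\mathcal D_H$. Everyone is selected up to $T_0$. After that, customer 1 is selected whenever $\hat p_{1,t}\ge d$, regardless of the other samples. Given that customer 1 has always been selected, the probability of a miss at time $t$ is therefore at most
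$$\mathbb P\big(\gamma_t\sqrt{s_t}\,\zeta_{1,t}<-b_t/2\big)\le\tfrac12\exp\Big(-\frac{b_th_t}{8\gamma_t^2}\Big)\le\tfrac12e^{-cHt^\chi},$$
where $c>0$ does not depend on $H$ once $T_0$ is fixed.

These bounds are summable and at most $1/2$, so with positive probability no miss ever occurs. This gives linear regret for each $\Theta\in\mathcal U$. Regret is nonnegative, so integration over $\Theta$ completes (a).

For (b), apply Lemma 3(b) with $\delta/2$, and take $H$ so large that the bounds sum to at most $\delta/2$. $\square$

### D. Proof of Theorem 3

We use the standard argument of an unlucky start, as in [6]. The additional ingredient is Lemma 1(d).

Draw each customer's successive responses in advance. Given these responses, let $q_k(H)$ be the probability that the sampled logit of customer 2 is at most $-H$ after $k$ updates. When $h_k>0$,
$$q_k(H)\le\exp\Big(-\frac{(b_k+H)^2}{2\gamma^2s_k}\Big)\le\exp(-2Hh_k/\gamma^2).$$
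By (5), $h_k/k\to p_2-\frac12>0$ almost surely. Hence $\sum_kq_k(H)\to0$ almost surely as $H\to\infty$. Fix $H$ so that this sum is at most $1/4$ with probability at least $1/2$.

Fix $\epsilon>0$ and let $n=\lceil\epsilon\log T\rceil$. Independently, with probability $(1-p_1)^n$, the first $n$ responses of customer 1 are zero. By Lemma 1(d), the resulting state has $b\to-\infty$ and $bh/n\to\infty$ as $T\to\infty$. For large $T$, its sampled logit exceeds $-H$ with probability at most $\exp(-bh/(8\gamma^2))\le1/(4T)$.

Between the $n$th and $(n+1)$th selections of customer 1, customer 2 visits each update count at most once. On the two events above, a union bound shows that the $(n+1)$th selection occurs by time $T$ with probability at most $1/2$. Therefore
$$\mathrm{Regret}(T,\Theta)\ge\tfrac14(1-p_1)^n(p_1-p_2)(T-n).$$
Since $\epsilon$ is arbitrary and the regret is at most $T$, the theorem follows. $\square$

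## V. Conclusion

With variance inflation, the variational OLS algorithm has a sharp worst-case threshold at compliance probability $\frac34+\frac1{4m}$. Its regret is $\tilde O(\sqrt T)$ below this value and can be linear above it. The failure therefore concerns the most reliable customers, whom an aggregator most wants to recruit. Damping the precision update removes it, and the required amount is determined exactly.

The critical case $\bar p=p_c$ remains open. The lower bounds are asymptotic, and the construction for Theorem 2 uses designed contexts with large constants. They do not conflict with the simulations in [1], which use independent contexts, and no numerical claim is made here.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

(a) We have $G(v)=v\coth(v/2)=v+2v/(e^v-1)$. The last term is decreasing, so $G'\le1$, and evenness gives $G'\ge-1$. The bounds follow from $G(0)=2$ and $|\tanh u|\le\min(1,|u|)$.

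(b) Initially $|\xi-|b||\le\sqrt s$. In (2), $\tilde b-b=\tilde s(z-\frac12-W(\xi)b)$. Since $W(\xi)\xi\le\frac12$ and $\tilde sW(\xi)\le1$,
$$|\tilde b-b|\le s+\big|\xi-|b|\big|.$$
Each refinement therefore increases $|\xi-|b||$ by at most $s+\sqrt s$. The estimates (4) follow from (a) and the identities $|w-\hat w|=2w\hat w|G(\xi)-G(b)|$ and $\hat wb=\phi(b)-\frac12$.

(c) The Sherman–Morrison formula gives $\Sigma'x=\Sigma x/(1+\eta ws)$, and (3) gives $y'=y+(\Delta+\eta wb)x$. These imply (5). The vector $\Sigma x/s$ is constant along a run, so summing gives (6).

(d) By (4) and (5), $|b_j|=O(j)$. Hence $w_j\gtrsim1/j$ and $s_j\to0$. It follows that
$$b_{j+1}-b_j=s_{j+1}\big(1-\phi(b_j)+o(1)\big).$$
Also $\sum_js_j=\infty$, because $w_j\le1/4$. Fix $H$. The increments tend to zero, and for large $j$ they are at least $c_Hs_{j+1}$ whenever $b_j\le H$, with $c_H>0$. Thus $\liminf b_j\ge H$, and so $b_j\to\infty$. Then $w_jb_j\to1/2$, and (5) gives $h_j/j\to\eta/2$. The other case is symmetric. $\square$

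### B. Proof of Lemma 2

Sums run over the events at which the customer is selected, and time indices are suppressed. Write $\alpha=\alpha(\bar p)$, $a=x^\top\theta_i$, $p=\phi(a)$ and $u=b-a$. Let $\Sigma_0$ be the prior covariance. Then $s\le m\|\Sigma_0\|$, $|a|\le\bar a:=\phi^{-1}(\bar p)$ and $u^2\le sV$. By (4),
$$1/\hat w\le C(1+|u|)\le C(1+\sqrt V).\tag{8}$$

Each update increases $\log\det A$ by $\log(1+\eta ws)\asymp\hat ws$. It decreases $\operatorname{tr}\Sigma$ by $\eta w\|\Sigma x\|^2/(1+\eta ws)\gtrsim ws^2$. Hence, over the first $n$ events,
$$\sum\hat ws\le C\log(3n),\qquad\sum ws^2\le C.\tag{9}$$
Together with (8), this proves (7).

*Step 1: The gain inequality.* Since $\phi(v)-\frac12=v/(2G(v))$,
$$\rho:=\frac{\phi(b)-\phi(a)}{(b-a)\hat w}=1-(2p-1)\frac{G(b)-G(a)}{b-a}\ge2(1-\bar p).$$
Thus $\eta-2\rho\le\eta\alpha$ for every $b$.

At $b=a$, the continuous extension of $\rho$ is $a/\sinh a\ge\bar a/\sinh\bar a$. This exceeds $\eta/2$. Indeed, if $\bar a\le2$, it is at least $2/\sinh2>1/2$. If $\bar a>2$, it exceeds $4e^{-\bar a}>4(1-\bar p)>\eta/2$, where the last inequality uses $\alpha<1/m\le1/2$. By compactness, there are $u_0>0$ and $\epsilon\in(0,1)$ such that
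$$\eta-2\rho+2\epsilon\le0\quad\text{whenever }|u|\le u_0.\tag{10}$$
Decrease $\epsilon$ so that also
$$m\Big(\alpha+\frac{2\epsilon}\eta\Big)\frac{1+\epsilon}{1-\epsilon}\le1-\frac1\nu.\tag{11}$$

*Step 2: One update.* From (3), $V'-V=\eta wu^2+2\Delta u+\Delta^2s'$. Substituting $\Delta=z-p-\rho\hat wu+(\hat w-w)b$ gives
$$V'-V=2u(z-p)+(\eta-2\rho)\hat wu^2+(w-\hat w)u(\eta u-2b)+\Delta^2s'.$$
By (4) and (8), the last two terms are at most $C\hat w(|u|\sqrt s+s)$. Consequently,
$$V'-V\le2u(z-p)+(\eta-2\rho+\epsilon)\hat wu^2+C\hat ws.\tag{12}$$

*Step 3: The noise.* Put $L=\log^2(3n/\delta)$. The selection, $u$ and $V$ are determined before the response. For any fixed $\lambda>0$, Hoeffding's lemma and Ville's inequality show that, with probability at least $1-\delta$, all partial sums satisfy
$$\sum\frac{2u(z-p)}{V+L}\le\frac\lambda2\sum\frac{u^2}{(V+L)^2}+\frac{\log(1/\delta)}\lambda.$$
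By (8), $1/(V+L)\le C_1\hat w/\sqrt L$ for a constant $C_1$. Take $\lambda=2\epsilon\sqrt L/C_1$. The right side is then at most $\epsilon\sum\hat wu^2/(V+L)+C$.

Let $U=L+\max_{t\le n}V_t$. Divide (12) by $V+L$ and sum, using $\log(1+v)\le v$. By (9), (10) and $u^2\le sV$,
$$\log U\le\log L+C+(\eta\alpha+2\epsilon)\sum_{t\le n:\ |u|>u_0}\hat ws.\tag{13}$$

*Step 4: A truncated determinant.* This step is pathwise. Put $\Lambda=mU/(\epsilon u_0^2)$ and
$$\Psi(A)=\log\det A-\log\det(A+\Lambda I)\le0.$$
An update increases $\Psi$ by $\log(1+\eta ws)-\log(1+\eta ws_\Lambda)\ge0$, where $s_\Lambda=x^\top(A+\Lambda I)^{-1}x$. The total increase is at most $\log\det(I+\Lambda\Sigma_0)\le m\log U+C$.

If $|u|>u_0$, then $s\ge u_0^2/U$, so $s_\Lambda\le m/\Lambda\le\epsilon s$. The increase at such an update is at least $(1-\epsilon)\eta ws-ws^2$. By (4), we also have $\hat ws\le(1+\epsilon)ws+Cws^2$. Using (9),
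$$\eta\sum_{t\le n:\ |u|>u_0}\hat ws\le\frac{1+\epsilon}{1-\epsilon}\,m\log U+C.$$
With (11) and (13), this yields $\log U\le\log L+(1-1/\nu)\log U+C$. Hence $U\le CL^\nu$. $\square$

### C. Proof of Lemma 3

Put $q=p-1+\eta/2$ and $\beta=\eta/(2q)=2/(1+\alpha(p))$. Then $0<q<1/2$ and $1<\beta<2$. Given $\delta_1>0$, call a run of length $n$ *regular* if every partial sum of $z-p$ along it has absolute value at most $\delta_1n$.

**Lemma 4.** For all $R\ge1$ and $\delta_0>0$, there are $\delta_1>0$ and $B^*$ with the following property. Suppose a regular run starts from $b_0,h_0\ge B^*$ and has length $n\le Rh_0$. Put $\tau_j=1+qj/h_0$. Then, for all $j\le n$, the ratios
$$\frac{h_j}{h_0\tau_j},\qquad\frac{s_j}{s_0\tau_j^{-\beta}},\qquad\frac{b_j}{b_0\tau_j^{1-\beta}},\qquad\frac{h_n-h_0}{qn}$$
are within $\delta_0$ of one.

*Proof.* Error terms are uniform as $\delta_1\to0$ and $B^*\to\infty$. Suppose that $h_l\ge h_0/2$ and $b_l\ge b_0/(2+2R)$ for all $l<j$. For these $l$, Lemma 1(b) gives
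$$|\xi_l/b_l-1|\le3\big(h_l^{-1}+(h_lb_l)^{-1/2}\big)=o(1),$$
so $w_lb_l=\frac12+o(1)$. By (5) and regularity, $h_l=h_0+ql+o(1)\,n$ for $l\le j$. Since $\tau_j\le1+R$,
$$\log\frac{s_0}{s_j}=\sum_{l<j}\log\Big(1+\frac{\eta w_lb_l}{h_l}\Big)=(1+o(1))\sum_{l<j}\frac\eta{2h_0\tau_l}=\beta\log\tau_j+o(1).$$
As $b_j=h_js_j$, the supposition also holds at $j$. Induction completes the proof. $\square$

*Step 1: The schedule.* Let $v_0=(1,-0.3,0,\dots,0)$ and $v_1=(1,0.7,0,\dots,0)$. For $2\le i<m$, let $v_i$ have first entry one, $(i+1)$th entry $1/2$, and zeros elsewhere. These vectors form a basis, and their indices are read modulo $m$. The update commutes with linear changes of coordinates. From now on, entries of $A,\Sigma,\mu,y$ refer to the coordinates in which the $v_i$ are the unit vectors.

For $\psi>0$, define
$$g=(1+\psi)\beta-2\psi,\qquad\omega=(m-1)g-2\psi,\qquad\lambda=g/2+\omega.$$
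The quantity $\omega$ is strictly decreasing in $\psi$. It vanishes at a positive value of $\psi$, where
$$g=\frac{2\beta}{2m-\beta(m-1)}=\frac2{m\alpha(p)+1}<1-\chi.$$
This is where the threshold enters. Since $\beta<2$, a slightly smaller $\psi$ satisfies
$$0<\omega<g<1-\chi,\qquad\lambda\le(g-\omega/2)/\beta.\tag{14}$$

Let $M$ and $n_0$ be large integers, and put $\epsilon=M^{-\psi}$ and $n_k=n_0M^k$. The schedule begins with a prefix of length $T_0\ge n_0$, built in Steps 4 and 5. Each subsequent epoch $k=0,1,\dots$ consists of two runs:
$$(1+\epsilon)v_k-\epsilon v_{k+1}\ \text{ for }n_k\text{ events},\qquad\text{then }\ v_{k+1}\ \text{ for }n_{k+1}\text{ events}.$$
For large $M$, these contexts lie in $\mathcal X$. The sequence is exciting, because before epoch $k\ge m$ each $v_i$ has appeared at least $n_{k-m+1}$ times.

For a constant $K\ge2$ chosen below, call a state *$k$-good* if, for all $1\le j<m$ and all $i\ne l$,
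$$K^{-j}M^{-gj}\le\frac{A_{k-j,k-j}}{A_{kk}}\le K^{j+1-m}M^{\omega-gj},\tag{15}$$
$$|A_{il}|\le\epsilon\min(A_{ii},A_{ll}),\tag{16}$$
$$qn_k/2\le y_k\le n_k,\qquad|y_{k-j}|\le2n_kM^{-\lambda j}.\tag{17}$$
Write $B_k=n_k/A_{kk}$, evaluated at the start of epoch $k$.

*Step 2: One epoch.* We show that two regular runs take a $k$-good state to a $(k+1)$-good state with $B_{k+1}\ge M^\chi B_k$, provided $B_k$ and $n_k$ are large in terms of $M$. In this step, implied constants do not depend on $K$, $M$ or $k$, and $o(\cdot)$ refers to $M\to\infty$ with $K$ fixed.

Write $+$ for the index $k+1$. Put $D=A_{kk}$ and $\kappa=\epsilon^2D/A_{++}$. The case $j=m-1$ of (15) gives
$$1\le\kappa\le K^{m-1}M^\omega.$$
By (16) and a Neumann series,
$$\Sigma_{il}=\big(\mathbf 1\{i=l\}+O(\epsilon)\big)/A_{ll}.\tag{18}$$
For $1\le j<m$ we have $(g-\lambda)j\le\psi-\omega/2$. Hence (15) and (17) give
$$|y_{k-j}|/A_{k-j,k-j}\le2K^jM^{(g-\lambda)j}B_k=o(B_k/\epsilon).$$
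Since $\mu=\Sigma y$, it follows that $\mu_k\asymp B_k$ and $\mu_+=o(B_k/\epsilon)$.

For the first context, $x=(1+\epsilon)v_k-\epsilon v_+$, these estimates yield
$$b\asymp B_k,\qquad s\asymp\frac\kappa D,\qquad h\asymp\frac{n_k}\kappa,\qquad-(\Sigma x)_+\asymp\frac\kappa{\epsilon D}.$$
Apply Lemma 4. The final value of $\tau$ satisfies $\tau-1\asymp\kappa$, so it is bounded away from one. Taking $\delta_0$ to be a small constant, we obtain at the end of the run
$$b-b'\asymp B_k,\qquad P':=1/s'-1/s\lesssim D\kappa^{\beta-1}.$$
By (6), $\mu'_+\asymp B_k/\epsilon$. This is the spurious slope.

Next we show that $\Sigma'_{++}\asymp1/(\epsilon^2D)$. Since $\epsilon v_+=(1+\epsilon)v_k-x$ and $s'\asymp\kappa^{1-\beta}/D$,
$$\epsilon\sqrt{\Sigma'_{++}}\le2\sqrt{\Sigma_{kk}}+\sqrt{s'}\lesssim D^{-1/2}.$$
For the lower bound, let $e$ have entries $e_k=\epsilon$ and $e_+=1+\epsilon$, and zeros elsewhere. Then $x^\top e=0$, so $e^\top A'e=e^\top Ae\lesssim\epsilon^2D$. Cauchy–Schwarz gives $1\le\Sigma'_{++}\,e^\top A'e$, as required.

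The second run therefore starts from
$$b\asymp B_k/\epsilon,\qquad s\asymp1/(\epsilon^2D),\qquad h\asymp\epsilon n_k.$$
Its final $\tau$ is of order $M/\epsilon$. By Lemma 4, it increases $A_{++}$ by
$$P''\asymp\epsilon^2D(M/\epsilon)^\beta=DM^g.$$

Only two diagonal entries have changed during the epoch. Their new values satisfy
$$D\le A''_{kk}=D+(1+\epsilon)^2P'=o(DM^\omega),\qquad A''_{++}=A_{++}+\epsilon^2P'+P''\asymp DM^g,$$
where we used $\beta<2$ and $\omega<g$. Choose $K$ so that $A''_{++}/(DM^g)\in[K^{-1},K]$, and then take $M$ large. We now check the three conditions at $k+1$.

- Condition (15) for $j=1$ follows from the last display. For larger $j$, it follows from the old condition for $j-1$.
- For (16), only the off-diagonal pair $(k,+)$ changes, and $|A''_{k+}|\le\epsilon D+\epsilon(1+\epsilon)P'\le\epsilon A''_{kk}\le\epsilon A''_{++}$.
- For (17), equation (6) and Lemma 4 give $|y''_k|\le2n_k$ and $|y''_+-qn_{k+1}|\le\delta_0qn_{k+1}+O(n_k)$. The other entries are unchanged, and $\lambda<1$.

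Finally, $B_{k+1}\ge K^{-1}M^{1-g}B_k\ge M^\chi B_k$. Both uses of Lemma 4 need only a value of $R$ that depends on $M$. Thus $\delta_1$ and $B^*$ can be fixed after $M$, independently of $k$.

*Step 3: All epochs.* Suppose that the prefix ends in a $0$-good state with $B_0$ and $n_0$ large. Let $\theta$ be so close to $\theta^p$ that $|\phi(x^\top\theta)-p|\le\delta_1/2$ on $\mathcal X$. By Hoeffding's maximal inequality, some later run is irregular with probability at most
$$4\sum_{k\ge0}\exp(-\delta_1^2n_k/2),\tag{19}$$
which tends to zero as $n_0\to\infty$.

If all runs are regular, Step 2 applies to every epoch. By Lemma 4, throughout epoch $k$,
$$b_t\ge c_MB_0M^{\chi k},\qquad h_t\ge c_Mn_0M^k,\qquad t\le5M^{k+1}T_0,$$
for some $c_M>0$. Thus $\mathcal D_H$ holds once $n_0$ is large in terms of $M$, and $B_0$ is large in terms of $M$ and $H$. It remains to build the prefix.

*Step 4: The prefix for (a).* Here $M$ and the prior are fixed, and $n_0\to\infty$. Present $v_0$ for $n_0$ events, and prescribe that all responses equal one. By Lemma 1(d) and (6),
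$$y_0=(\eta/2+o(1))n_0,\qquad A_{00}\to\infty,\qquad A_{00}=o(n_0),\qquad\|\mu\|=o(n_0).$$

For $j=1,\dots,m-1$ in turn, present $v_{-j}$ until $A_{-j,-j}$ first reaches $A_{00}M^{-gj}$. Prescribe $z=1$ when $b<0$, and $z=0$ otherwise. By (4) and (5), each increment of $h$ is bounded and is directed toward zero. Therefore $|h|$ and $|b|$ never exceed the larger of their starting values and a constant. The weights are bounded below along the run, so the run ends.

At the start of each of these runs, $1/s$ is at most the corresponding prior diagonal entry of $A$, and $\|\Sigma x\|=O(1)$. By (6) and induction on $j$, both $\|\mu\|$ and $y_{-j}$ remain $o(n_0)$. The off-diagonal entries of $A$ keep their prior values, and each diagonal target is overshot by at most $1/4$. The final state is thus $0$-good for large $n_0$, and $B_0\to\infty$.

The prescribed responses and the run lengths can be computed in advance. Hence the prefix is deterministic, and this finite response string has positive probability under every $\theta$. Step 3 now proves (a).

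*Step 5: The prefix for (b).* Now $\eta=1$, and the responses are independent Bernoulli$(p)$ variables. Put
$$u_1=\frac{4v_0+v_1}5,\qquad u_2=\frac{3v_0+2v_1}5,\qquad L_0=n_0,\qquad L_{m-j}=\big\lceil n_0M^{(\omega/2-gj)/\beta}\big\rceil\quad(1\le j<m).$$
Present $u_1$ and $u_2$ once each. Then present $v_i$ for $L_i$ events, for $i=0,\dots,m-1$ in turn. Before each run with $i\ge2$, insert one event with context $(v_0+v_i)/2$. The single events serve to keep $h$ away from zero.

Choose $C_2$ so that, with probability at least $1-\delta/2$, the $j$th partial sum of $z-p$ in each of these $m$ runs has absolute value at most $C_2j^{2/3}$, for all $j$. This choice does not depend on the run lengths. We work on this event. Implied constants may depend on $C_2$. We choose $M$ large, then $n_0$ large, and finally let $\sigma\to\infty$. Two facts are needed.

(i) *A new direction.* A context outside the span of the previous ones has $s\asymp\sigma^2$. Suppose also that $|b|=O(\sigma)$. Then $h=o(1)$ and $\xi\asymp\sigma$, and (2) gives $\tilde s=(2+o(1))\xi$ and $|\tilde b|=(1+o(1))\xi$. Each refinement changes $\xi$ by a factor $1+o(1)$, so
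$$w=\frac{1+o(1)}{2\sqrt{s+b^2}}\asymp\frac1\sigma.$$

(ii) *A long run.* Suppose that run $i$ starts with $s\asymp\sigma$ and $|h|\in[\frac1{20},\frac9{20}]$. Since $h$ moves by $\pm\frac12$, we always have $|h|\ge\frac1{20}$. Then $\xi\gtrsim s$ initially and after each refinement (2), so $ws\lesssim1$. In particular, $s\ge1$ throughout the run when $\sigma$ is large. Lemma 1(b) now gives $\xi_j=s_j(|h_j|+O(1))$, and $h_j=qj+O(j^{2/3})$. Hence, for $j\ge1$,
$$\log(1+w_js_j)=\beta/j+O(j^{-4/3}).$$
The run therefore increases $A_{ii}$ by an amount of order $L_i^\beta/\sigma$.

We verify the hypotheses of (i) and (ii) in the order of the schedule. On unvisited coordinates, $y$ vanishes and $A$ involves only the prior. Integrating them out leaves the visited part of $y$ unchanged and alters the visited block of $A$ by $O(\sigma^{-2})$.

In the original coordinates, $u_1$ and $u_2$ equal $(1,\mp0.1,0,\dots,0)$ and have the same length $\ell$. Let $c$ be the cosine of the angle between them. For $u_1$, we have $s+b^2=\sigma^2\ell^2$. For $u_2$, we then have $b^2\sim c^2\sigma^2\ell^2$ and $s\sim(1-c^2)\sigma^2\ell^2$. By (i), both receive weight $(1+o(1))/(2\sigma\ell)$.

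Under the resulting belief, their logits are asymptotically uncorrelated, with variances $\sim2\sigma\ell$ and means $\sim\pm\sigma\ell$. Since $v_0=2u_1-u_2$, run $0$ starts with $s\sim10\sigma\ell$ and with $|h|$ tending to $\frac1{10}$ or $\frac3{10}$. Thus (ii) applies.

At the start of run $i\ge1$, induction gives $A_{ll}\asymp L_l^\beta/\sigma$ and $|y_l|\le L_l$ for $l<i$. Also $A_{ii}\asymp1/\sigma$, and all off-diagonal entries are $O(1/\sigma)$. For large $n_0$, the block with indices $l<i$ is strongly diagonally dominant. Eliminating it by a Schur complement gives
$$s\asymp\sigma,\qquad h=y_i+O\big(\max_{l<i}L_l^{1-\beta}\big).$$
Here $|y_1|\in\{\frac1{10},\frac3{10}\}$ and $|y_i|=\frac14$ for $i\ge2$. So (ii) applies again.

After this run, diagonal dominance shows that the visited entries of $\mu$ are $O(\sigma)$. The unvisited entries are linear functions of them, with coefficients independent of $\sigma$. Hence (i) applies to the next single event, and the induction continues.

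At the end of the prefix, $A_{-j,-j}/A_{00}\asymp M^{\omega/2-gj}$, which gives (15) for large $M$. Condition (16) holds for large $n_0$. We also have $y_0=qn_0+O(n_0^{2/3})$, and (14) gives $|y_{-j}|\le L_{m-j}\le2n_0M^{-\lambda j}$. The state is therefore $0$-good.

Take $n_0$ large enough that (19) is at most $\delta/2$. The schedule does not depend on $\sigma$, while $B_0\asymp\sigma n_0^{1-\beta}\to\infty$ as $\sigma\to\infty$. Step 3 proves (b). $\square$
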